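\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\s}{\mathbf{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Load Balancing with Few Redirections: An Exponential Trade-off between Locality and Heavy-traffic Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many tasks must a load balancer send away from their home servers in order to perform like a resource-pooled system? We answer this question for a fixed number of servers, with home loads proportional to the service rates, and with bounded i.i.d.\ arrivals and services whose covariance is nondegenerate. Let $\epsilon$ be the spare capacity. If $r$ tasks per time-slot may be redirected, then the least possible steady-state excess of the mean total queue length over the pooled system is of order $\epsilon^{-1}e^{-r/(\kappa\epsilon)}$, up to a bounded term. The constant $\kappa$ in the exponent is exact. It solves an elliptic eigenvalue problem, and it equals $2/\pi$ for two identical M/M/1 queues. Hence heavy-traffic delay optimality is possible if and only if $r/\epsilon\to\infty$, and a bounded excess is possible if and only if $r\ge\kappa\epsilon\log(1/\epsilon)-O(\epsilon)$. A threshold policy attains the bound. In contrast, state-space collapse onto a line, or into any hyperplane, requires redirecting a constant fraction of the tasks.
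\end{abstract}

\section{Introduction}

We study a discrete-time system of $N$ parallel servers in which every task arrives with a \emph{home server}. The home may be the server that stores the task's data, or the server picked by a hash function or by proportional random routing. The dispatcher may leave the task there or \emph{redirect} it. Redirections shorten queues, but each one gives up locality. We work in heavy traffic, where the total arrival rate is $\epsilon$ below the total service rate. We measure delay by the \emph{excess} $G$, the amount by which the mean total queue length exceeds that of the resource-pooled single-server system. Without redirections, $G$ is of order $1/\epsilon$. A policy is heavy-traffic delay optimal if $\epsilon G\to0$.

Classical optimal policies such as join-the-shortest-queue (JSQ) make the state collapse onto a line~\cite{FS,ES}. Zhou, Tan and Shroff~\cite{ZTS} proved that collapse to a full-dimensional cone $\mathcal K_\alpha$ is enough. Motivated by data locality, they concluded that a dispatcher can favor shorter queues less often and less strongly than JSQ does. Their conditions are sufficient conditions, and they leave the underlying questions open. How rarely can \emph{any} policy intervene? What is the best delay for a given amount of intervention? Is a multi-dimensional collapse ever needed?

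We answer these questions for fixed $N$, home loads proportional to the service rates, and bounded i.i.d.\ primitives with nondegenerate covariance. Let $r$ be the mean number of tasks redirected per time-slot in steady state. Our contributions are as follows.
\begin{itemize}
\item We determine the optimal excess $G^*$ for every budget $r$:
\[
1+G^*(\epsilon,r)=\Theta\Big(1+\frac1\epsilon\, e^{-r/(\kappa\epsilon)}\Big).
\]
The lower bound (Theorem~\ref{thm:lower}) allows memory, randomization and the migration of waiting tasks. The upper bound (Theorem~\ref{thm:upper}) has the same constant $\kappa$. For symmetric servers the policy is simple: when the shortest queue is below a square-root threshold, the arrivals of the longest queue are sent to it.
\item We characterize $\kappa$, which depends only on the covariance of the primitives, and compute it in closed form for $N=2$. For $N$ identical M/M/1 queues it lies between $(N-1)/2$ and $2(N-1)/\pi$, and $\kappa/N\to1/2$ (Proposition~\ref{prop:kappa}).
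\item We show that a policy with $r\to0$ cannot collapse into any hyperplane. Moreover, a policy that meets the lower bound up to $O(\epsilon)$ redirects at rate only $O(\epsilon)$ inside each fixed cone $\mathcal K_\alpha$ (Proposition~\ref{prop:collapse}). Thus the full-dimensional behavior permitted by~\cite{ZTS} is forced once redirections are scarce.
\end{itemize}
Both bounds come from one drift identity. Its Lyapunov function is built from a convex homogeneous solution of an elliptic equation with a gradient constraint, which we construct directly.

\subsection{Related Work}
A fixed positive fraction of state-dependent routing, however small, is known to give heavy-traffic optimality~\cite{HD,ZWT}. In~\cite{ZTS} the bias toward shorter queues may vanish like $\epsilon^\beta$ with $\beta<1$. The closest quantitative result is due to Banerjee, Budhiraja and Estevez~\cite{BBE}; see also~\cite{BBL}. They route a fraction of order $\epsilon$ of the tasks by JSQ and the rest at random, and they find the stationary law of the diffusion limit. Its excess can be made an arbitrarily small multiple of $1/\epsilon$, but it decays only inversely with that fraction. We show that the optimal decay is exponential. To our knowledge, no lower bound over all policies was known.

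The idea that it suffices to keep the queues away from zero goes back to Kelly and Laws~\cite{KL}, and was developed through threshold policies in~\cite{TW,ZTSpull}. The work on data locality in~\cite{Wang,XL} models remote service as slower service. Down and Lewis~\cite{DL} study the structure of optimal policies when moving tasks has a cost. Sparse communication~\cite{MK} concerns a different resource: we count interventions and let the dispatcher see all queues.

We use the drift method of~\cite{ES} and the comparison of generators familiar from~\cite{Gur,BD}. Equations with gradient constraints, and the use of convexity to bound second derivatives, come from singular stochastic control~\cite{SS,AB,Hynd}. Reducing such an equation by homogeneity is standard in the theory of transaction costs~\cite{DN}.

\subsection{Notations}
For $x\in\R^N$, let $W(x)=\sum_nx_n$ and $\osc x=\max_nx_n-\min_nx_n$. The unit vectors are $e_n$, the all-ones vector is $\one$, and $y_+=\max(y,0)$. Homogeneous means positively homogeneous of degree one. The positive constants $c,C,\epsilon_0$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the model parameters of Section~\ref{sec:arr}, including $N$. They do not depend on $\epsilon$, the policy, or the parameters $L$ and $\ell$ below. The values of $c$ and $C$ may change from line to line.

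\section{System Model and Preliminaries}

\subsection{System Model}
\subsubsection{Arrival and Service}\label{sec:arr}
There are $N\ge2$ servers. In time-slot $t$, $A_n(t)$ tasks with home $n$ arrive, and server $n$ offers $S_n(t)$ units of service. These variables take values in $\{0,\dots,B\}$. The pairs $(\A(t),\s(t))$ are i.i.d.\ over time, and their coordinates may be dependent. We assume
\[
\E S_n=\mu_n>0,\qquad \E A_n=(1-\epsilon/\mu_\Sigma)\mu_n,\qquad \mu_\Sigma=\textstyle\sum_n\mu_n .
\]
We also assume that $\X=\A-\s$ has covariance matrix $\Gamma+O(\epsilon)$, where $\Gamma$ is fixed and positive definite. Put $X_\Sigma=W(\X)$ and $\zeta=\one^{\mathsf T}\Gamma\one$. Two examples are worth keeping in mind.
\begin{enumerate}[(i)]
\item \emph{The model of~\cite{ZTS}.} All arrivals of a slot share one home, which is $n$ with probability $\mu_n/\mu_\Sigma$, and the services are independent. Our assumption holds if the service laws are fixed and the variance of the total arrivals is $\sigma_\Sigma^2+O(\epsilon)$ with $\sigma_\Sigma^2>0$. A dispatching distribution that differs from proportional random routing by a vector $\Delta(t)$ can be realized by redirecting with probability $\frac12\norm{\Delta(t)}_1$.
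\item \emph{Parallel M/M/1 queues}, after uniformization. Here $\mu_\Sigma=1/2$, each slot contains at most one arrival or offered service, and $\Gamma=2\operatorname{diag}(\mu_n)$.
\end{enumerate}

\subsubsection{Queue Dynamics}
In slot $t$ the policy redirects $R(t)$ of the arriving tasks. It may use the whole past, the current arrivals and independent randomization. A task sent from $m$ to $n$ contributes $e_n-e_m$ to the net transfer $\Y(t)$, and
\[
\Q(t+1)=\Q(t)+\X(t)+\Y(t)+\mathbf U(t),\qquad U_n=(-Q_n-X_n-Y_n)_+ .
\]
We drop $t$ and write $\Q^+$ for $\Q(t+1)$, $W$ for $W(\Q)$, and $U=\sum_nU_n\le NB$ for the total unused service.

\subsection{Preliminaries}
\begin{definition}
A policy is \emph{stable} if the system has a stationary version in which $\Q(t)$ is independent of $(\A(t),\s(t))$ and $\E W<\infty$. In such a version, the \emph{redirection rate} and the \emph{excess} are
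\[
r=\E R,\qquad G=\E W-\E W_{\rm p},
\]
where $W_{\rm p}$ is the stationary resource-pooled queue, $W_{\rm p}^+=(W_{\rm p}+X_\Sigma)_+$.
\end{definition}

Since $W^+\ge(W+X_\Sigma)_+$, we have $G\ge0$. By Little's law, $G/(\mu_\Sigma-\epsilon)$ is the excess mean delay. Heavy-traffic delay optimality in the sense of~\cite{ES,ZTS} means $\epsilon G\to0$.

We use repeatedly that a function of $\Q$ has zero mean drift in steady state whenever its increment is integrable. (Truncate the function and apply dominated convergence.) The next lemma is the usual consequence~\cite{ES}.

\begin{lemma}\label{lem:basic}
Every stable policy satisfies $\E U=\epsilon$ and $|\epsilon G-\E[UW]|\le C\epsilon$.
\end{lemma}
\begin{proof}
The drift of $W$ gives $\E U=\epsilon$. The drift of $W^2$ gives
\[
2\epsilon\,\E W=\E X_\Sigma^2+2\E[UW]+\E[2UX_\Sigma+U^2],
\]
and the last term is $O(\epsilon)$. The pooled queue satisfies the same identities, and its unused service vanishes unless $W_{\rm p}<NB$. Subtract the two equations.
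\end{proof}

We now define the constant in the exponent. Let $\LL=\sum_{m,n}\Gamma_{mn}\partial_m\partial_n$. Let $\Psi$ be the set of homogeneous functions $\psi$ that are $C^1$ on $\R_+^N\setminus\{0\}$, are $C^2$ on the open orthant, and satisfy $\osc\nabla\psi\le1$. The last condition says that one redirection changes $\psi$ by at most one.

\begin{definition}
The \emph{redirection constant} is
\[
\kappa=\frac1\zeta\,\sup_{\psi\in\Psi}\ \inf_{x\in(0,\infty)^N}W(x)\,\LL\psi(x).
\]
\end{definition}

\begin{lemma}\label{lem:h}
The supremum is attained by a convex function $h\in\Psi$ that is smooth in the open orthant and has the following properties.
\begin{enumerate}[(a)]
\item $\LL h=\kappa\zeta/W$ in the open orthant.
\item $\max_m\partial_mh(x)-\partial_nh(x)=1$ whenever $x_n=0$ and $x\ne0$.
\item $\norm{\nabla h}\le C$, $\norm{D^2h}\le C/W$ and $\norm{D^3h(x)}\le C/(W(x)\min_nx_n)$.
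\item If $\Gamma$ is invariant under permutations of the servers, then every largest coordinate $m$ of $x$ maximizes $\partial_mh(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:h}.
\end{proof}

Finally, for $\alpha\in(0,1]$, the cone $\mathcal K_\alpha$ of~\cite{ZTS} is generated by the vectors $\alpha\one+(1-\alpha)e_n$, $n=1,\dots,N$.

\section{Main Results}
We first give the lower bound and a policy that matches it. We then evaluate $\kappa$ and describe what the trade-off implies for state-space collapse.

\subsection{The Optimal Trade-off}
\begin{theorem}\label{thm:lower}
For $\epsilon\le\epsilon_0$, every stable policy satisfies
\[
r\ \ge\ \kappa\epsilon\log\frac{1}{\epsilon(1+G)}-C\epsilon .
\]
The same holds if the policy may also move waiting tasks, with each move counted in $r$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

The matching policy $\pi_L$ has one parameter $L$. It redirects nothing unless
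\begin{equation}\label{eq:trigger}
\min_kQ_k<\sqrt W-\sqrt L .
\end{equation}
When \eqref{eq:trigger} holds, it picks a shortest queue $n$ and a \emph{donor} $m$ that maximizes $\partial_mh(\Q)$, and sends all arrivals with home $m$ to $n$. For permutation-invariant $\Gamma$, Lemma~\ref{lem:h}(d) lets us take a longest queue as the donor, so $h$ need not be computed. In the model of~\cite{ZTS}, this policy keeps each batch together.

\begin{theorem}\label{thm:upper}
There is a constant $L_0$ such that, for $\epsilon\le\epsilon_0$ and $L\ge L_0$, the policy $\pi_L$ is stable and each of its stationary distributions satisfies
\[
G\le CL,\qquad r\le\kappa\epsilon\log\Big(1+\frac1{\epsilon L}\Big)+C\epsilon .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

Let $G^*(\epsilon,r)$ be the infimum of $G$ over stable policies with redirection rate at most $r$.

\begin{corollary}\label{cor}
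For all $\epsilon\le\epsilon_0$ and $r\ge0$,
\[
c\big(1+\epsilon^{-1}e^{-r/(\kappa\epsilon)}\big)\le1+G^*(\epsilon,r)\le C\big(1+\epsilon^{-1}e^{-r/(\kappa\epsilon)}\big).
\]
\end{corollary}
\begin{proof}
We have $\kappa>0$ by Proposition~\ref{prop:kappa}(i) below. The lower bound restates Theorem~\ref{thm:lower}. For the upper bound, let $C_0$ be the constant of Theorem~\ref{thm:upper} and put $y=e^{(r/\epsilon-C_0)/\kappa}$. If $y\ge2$, use $\pi_L$ with $L=\max\{L_0,2/(\epsilon y)\}$. If $y<2$, redirect nothing. Each queue is then a single-server queue with mean $O(1/\epsilon)$.
\end{proof}

The corollary has three consequences.
\begin{enumerate}[(i)]
\item Heavy-traffic delay optimality can be achieved with budget $r$ if and only if $r/\epsilon\to\infty$.
\item If $r=\beta\epsilon\log(1/\epsilon)$, then $1+G^*=\Theta(\epsilon^{-(1-\beta/\kappa)_+})$. The order of the optimal excess therefore depends on the exact value of $\kappa$.
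\item The excess can be kept bounded if and only if $r\ge\kappa\epsilon\log(1/\epsilon)-O(\epsilon)$.
\end{enumerate}

The intuition is as follows. When the system holds $W$ tasks, the queue lengths diffuse across a distance of order $W$ in about $W^2$ slots. Keeping them all positive therefore takes of order $1/W$ redirections per slot. The total $W$ has density about $2\epsilon/\zeta$ up to levels of order $1/\epsilon$, so every doubling of $W$ costs the same amount, namely $\kappa\epsilon\log2$. A policy that gives up on the levels below $L$ saves their cost and pays an excess of order $L$.

\subsection{The Redirection Constant}
\begin{proposition}\label{prop:kappa}
\begin{enumerate}[(i)]
\item Let $\beta_n=(\Gamma_{nn}-(\Gamma\one)_n^2/\zeta)^{1/2}$. Then $\kappa\ge(\sum_n\beta_n)^2/(2\zeta)>0$.
\item If $N=2$, then
\[
\kappa=\frac{2\sqrt{\det\Gamma}}{\zeta\,\arccos\big(-\Gamma_{12}/\sqrt{\Gamma_{11}\Gamma_{22}}\big)} .
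\]
\item If $\Gamma$ is diagonal, then $\kappa\le\frac{2}{\pi\zeta}\sum_{m\ne n}\sqrt{\Gamma_{mm}\Gamma_{nn}}$.
\item If $\Gamma$ is a multiple of the identity, then $(N-1)/2\le\kappa\le2(N-1)/\pi$, and $\kappa/N\to1/2$ as $N\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:kappa}.
\end{proof}

For example, take two identical M/M/1 queues at load $\rho$, and allow a fraction $f$ of the tasks to be redirected. Then, as $\rho\to1$,
\[
1+G^*=\Theta\Big(1+\frac1{1-\rho}\exp\Big(-\frac{\pi f}{2(1-\rho)}\Big)\Big).
\]

\subsection{Consequences for State-space Collapse}
\begin{proposition}\label{prop:collapse}
Let $\epsilon\le\epsilon_0$ and consider any stable policy.
\begin{enumerate}[(i)]
\item For every affine hyperplane $\mathcal H$, we have $r+\epsilon\ge c/(1+\E\operatorname{dist}(\Q,\mathcal H))$.
\item For $\alpha\in(0,1]$, let $r_\alpha=\E[R;\,\Q\in\mathcal K_\alpha]$. There are $c_\alpha,C_\alpha>0$, depending only on $\alpha$ and the model parameters, such that
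\[
r\ge\kappa\epsilon\log\frac1{\epsilon(1+G)}+c_\alpha r_\alpha-C_\alpha\epsilon .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:collapse}.
\end{proof}

\begin{remark}
State-space collapse in the sense of~\cite{ZTS} implies a bounded mean distance to the collapse region. By (i), collapse onto a line thus needs $r\ge c$ for small $\epsilon$, whereas $\pi_{L_0}$ has bounded excess with $r=O(\epsilon\log(1/\epsilon))$. Part (ii) shows how the freedom inside $\mathcal K_\alpha$ should be used. A policy that meets Theorem~\ref{thm:lower} up to $O(\epsilon)$ has $r_\alpha=O(\epsilon)$ for every fixed $\alpha$.
\end{remark}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We first derive a drift identity that serves both theorems. It uses only $W(\Y)=0$ and $\Q+\A+\Y\ge0$, so it also covers the migration of waiting tasks. The points $\Q$, $\Q+\X$, $\Q+\X+\Y$ and $\Q^+$ all lie in the convex set $\mathcal D=\{q:\min_nq_n\ge-B\}$.

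The third derivatives of $h$ may be large near the boundary, so we evaluate $h$ at a shifted point. Let $\ell_0\ge4NB$ be a large constant. For $\ell\ge\ell_0$ and a constant $b\ge0$, define on $\mathcal D$
\[
w=W(q)+\ell,\qquad\gamma=\sqrt{\ell/w},\qquad z(q)=q+\gamma w\one,\qquad V(q)=(1+b\gamma)\,h(z(q)).
\]
Constants may now depend on $b$. On $\mathcal D$ we have $w\ge\ell/2$, $\gamma\le\sqrt2$, $\min_nz_n\ge\gamma w/2$ and $w\le W(z)\le(1+N\gamma)w$.

The $k$th derivatives of $\gamma w$ and $\gamma$ in $w$ are $O(\gamma w^{1-k})$ and $O(\gamma w^{-k})$, respectively. Lemma~\ref{lem:h}(c) gives $|h(z)|\le Cw$ and $\norm{D^3h(z)}\le C/(\gamma w^2)\le C\gamma/w$. The chain rule then gives $D^2V=D^2h(z)+O(\gamma/w)$ and
\begin{equation}\label{eq:V}
\norm{\nabla V}+\norm{D^2V}\le C,\qquad\LL V=\frac{\kappa\zeta}{w}+O\Big(\frac\gamma w\Big),\qquad\norm{D^3V}\le\frac{C\gamma}w .
\end{equation}

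Next, put $a=2\epsilon/\zeta$ and, for $x>0$,
\[
\Phi(x)=\int_0^\infty\frac{e^{-ay}}{x+y}\,dy .
\]
This function is convex and decreasing. It satisfies $a\Phi-\Phi'=1/x$, $|\Phi'|\le1/x$ and $|\Phi''|\le1/x^2$. Splitting the integral at $y=1/a$ shows that $|\Phi(x)-\log(1+1/(ax))|\le1$. Hence
\begin{equation}\label{eq:Phi}
\Phi(x)=\log\Big(1+\frac1{\epsilon x}\Big)+O(1).
\end{equation}

\begin{lemma}\label{lem:drift}
Let $J=V(\Q+\X)-V(\Q+\X+\Y)$, and evaluate $w$ and $\gamma$ at $\Q$. For every stable policy, $\epsilon\le\epsilon_0$ and $\ell\ge\ell_0$,
\begin{gather}
\E[\gamma/w]\le C\epsilon,\label{eq:small}\\
\E J=\kappa\,\E[U\,\Phi(W+\ell)]+O(\epsilon).\label{eq:identity}
\end{gather}
\end{lemma}
\begin{proof}
Within one slot $w$ changes by a bounded amount, and hence by a bounded factor. Taylor remainders may therefore be evaluated at $\Q$.

Let $f(w)=-4\sqrt{\ell w}$, so that $f'=-2\gamma\in[-3,0]$, $f''=\gamma/w$ and $|f'''|\le2\gamma/w^2$. Recall that $\E X_\Sigma=-\epsilon$, $\E X_\Sigma^2\ge\zeta/2$ and $\E U=\epsilon$. The zero drift of $f$ gives
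\[
0\ge\E\Big[\frac\zeta4\,\frac\gamma w-\frac{C\gamma}{w^2}\Big]-3\epsilon .
\]
For large $\ell_0$ this proves \eqref{eq:small}.

Now consider $V$. Since $|V(\Q^+)-V(\Q+\X+\Y)|\le CU$, its zero drift gives
\[
\E J=\E[V(\Q+\X)-V(\Q)]+O(\epsilon).
\]
The vector $\X$ is independent of $\Q$, with $\E\X=O(\epsilon)$ and $\E\X\X^{\mathsf T}=\Gamma+O(\epsilon)$. Taylor expansion with \eqref{eq:V} and \eqref{eq:small} yields
\begin{equation}\label{eq:EJ}
\E J=\frac{\kappa\zeta}2\,\E[1/w]+O(\epsilon).
\end{equation}

Finally, take $f$ with $f'=-\Phi$. Then $\frac\zeta2f''-\epsilon f'=\zeta/(2w)$, and unused service changes $f$ by $-U\Phi(w)+O(U)$. The zero drift of $f$ gives
\[
0=\frac\zeta2\,\E[1/w]-\E[U\Phi(w)]+O\big(\epsilon+\E[w^{-2}]\big).
\]
Since $w^{-2}\le C\gamma/w$, combining this with \eqref{eq:small} and \eqref{eq:EJ} proves \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
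Redirections leave $w$ and $\gamma$ unchanged. Write $z_\tau=z(\Q+\X+\tau\Y)$ and let $\tilde\gamma$ be the value of $\gamma$ at $\Q+\X$. Then
\begin{equation}\label{eq:J}
J=(1+b\tilde\gamma)\sum_{\text{tasks moved }m\to n}\ \int_0^1(\partial_mh-\partial_nh)(z_\tau)\,d\tau .
\end{equation}
Take $b=0$ and $\ell=\ell_0$. Since $\osc\nabla h\le1$, we have $J\le R$. Apply Jensen's inequality under the probability measure with density $U/\epsilon$, and then Lemma~\ref{lem:basic}:
\[
r\ge\E J\ge\kappa\epsilon\,\Phi\big(\ell_0+\E[UW]/\epsilon\big)-C\epsilon\ge\kappa\epsilon\,\Phi(G+C)-C\epsilon .
\]
The theorem follows from \eqref{eq:Phi}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Call a state \emph{active} if \eqref{eq:trigger} holds. In an active state $W>L$ and $Q_n<\sqrt W$. By Lemma~\ref{lem:h}(c), $\nabla h$ is Lipschitz with constant $C/W$ on the set $\{x\ge0:W(x)\ge W/2\}$.

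We first observe that the donor satisfies
\begin{equation}\label{eq:donor}
Q_m\ge cW .
\end{equation}
Indeed, $\max_k\partial_kh-\partial_mh$ equals $0$ at $\Q$. If $Q_m\le W/2$, it equals $1$ at $\Q-Q_me_m$ by Lemma~\ref{lem:h}(b), so $1\le CQ_m/W$. For large $L_0$, \eqref{eq:donor} gives $Q_m\ge\sqrt W$, and in particular $m\ne n$.

\subsubsection{Stability and Excess}
Let $g=\sqrt W-\sqrt L$, $F_k=e^{\theta(g/2-Q_k)}$ and $F=\sum_kF_k$.

\begin{claim}\label{cl:F}
For suitable constants $\theta\in(0,1]$, $\epsilon_0$ and $L_0$,
\[
\E[F(\Q^+)\mid\Q]-F(\Q)\le-cF(\Q)+Ce^{-\theta g_+/2}.
\]
\end{claim}
\begin{proof}
Each exponent changes by a bounded amount in one slot, so $F_k(\Q^+)\le CF_k(\Q)$. In an inactive state $\min_kQ_k\ge g_+$, so $F\le Ne^{-\theta g_+/2}$ and the claim holds.

In an active state, $Q_m\ge g$ gives $F_m\le e^{-\theta g/2}$. Also, $g$ increases by at most $C/\sqrt L$ in one slot, and $Q_k^+\ge Q_k+X_k+Y_k$. Therefore, for $k\ne m$,
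\[
\E[F_k(\Q^+)\mid\Q]\le F_k\big(1-\theta\,\E[X_k+Y_k\mid\Q]+C\theta^2+C\theta/\sqrt L\big).
\]
The conditional mean on the right is at least $-\epsilon$. For $k=n$ it is at least $\mu_{\min}/2-\epsilon$, because $Y_n=A_m$; here $\mu_{\min}=\min_k\mu_k$ and $\epsilon_0\le\mu_\Sigma/2$. Since $F_n\ge F/N$, the drift of $F$ is at most
\[
-\frac{\theta\mu_{\min}}{2N}F+C\theta\big(\theta+\epsilon+L^{-1/2}\big)F+Ce^{-\theta g/2}.
\]
Choose $\theta$ and $\epsilon_0$ small and $L_0$ large.
\end{proof}

If $U>0$, then some queue is shorter than $B$, so $F\ge e^{\theta(g/2-B)}$. If also $W\ge4L$, then $g\ge\sqrt W/2$ and hence $W\le CF$. In all cases,
\begin{equation}\label{eq:UW}
UW\le4LU+CF .
\end{equation}
The drift of $W^2$ is thus at most $-2\epsilon W+CL+CF$. By Claim~\ref{cl:F}, for a large constant $C'$ the function $W^2+C'F$ has drift at most $-2\epsilon W+CL$. The time averages of $\E W(t)$ from the empty state are then bounded, so a stationary distribution exists.

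We now use the comparison theorem~\cite[Theorem 14.3.7]{MT}, applied on each recurrent class. It states that if a nonnegative function has drift at most $-f_1+f_2$ with $f_1,f_2\ge0$, then $\E f_1\le\E f_2$ in steady state. First, it gives $\E W<\infty$, so $\pi_L$ is stable. Second, with Claim~\ref{cl:F} it gives
\[
\E F\le C\,\E e^{-\theta g_+/2}\le C\,\E\Big[\Big(\frac L{W+L}\Big)^{3/2}\Big]\le CL\epsilon .
\]
The middle step treats $W\le4L$ and $W>4L$ separately, and the last step is \eqref{eq:small} with $\ell=L$. Now \eqref{eq:UW} and Lemma~\ref{lem:basic} give $G\le CL$.

\subsubsection{Redirection Rate}
Let $\ell_0\le\ell\le L$ and consider an active state. Put $x=\Q-Q_ne_n$. By Lemma~\ref{lem:h}(b), $\max_k\partial_kh(x)-\partial_nh(x)=1$. The point $x$ is within distance $\sqrt W$ of $\Q$, and the points $z_\tau$ of \eqref{eq:J} are within distance $C\sqrt{\ell W}$ of $\Q$. All these points have coordinate sum at least $W/2$. Since $m$ maximizes $\partial_mh(\Q)$, the Lipschitz bound gives
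\[
(\partial_mh-\partial_nh)(z_\tau)\ge1-C\sqrt{\ell/W}\ge1-C_1\tilde\gamma ,
\]
for a constant $C_1\ge1$ that does not depend on $\ell$ or $b$.

Choose $b=2C_1$ and $\ell=L/(4C_1^2)$, which is at least $\ell_0$ for large $L_0$. In an active state $W+X_\Sigma+\ell>L$, so $C_1\tilde\gamma\le1/2$. Hence $(1+2C_1\tilde\gamma)(1-C_1\tilde\gamma)\ge1$, and \eqref{eq:J} gives $J\ge R$. In an inactive state $J=R=0$. By \eqref{eq:identity} and the monotonicity of $\Phi$,
\[
r\le\E J\le\kappa\epsilon\,\Phi(\ell)+C\epsilon .
\]
Together with \eqref{eq:Phi}, this completes the proof of Theorem~\ref{thm:upper}.\qed

\section{Conclusions}
For a fixed number of servers with balanced home loads, the optimal excess decays exponentially in the ratio of the redirection rate to the spare capacity, and the decay rate is exactly $1/\kappa$. A vanishing redirection rate rules out collapse into any hyperplane, and an optimal policy concentrates its interventions near the boundary of the orthant. Our constants depend on $N$, and a version that is uniform in $N$ remains open. So do a closed form for $\kappa$ when $N\ge3$, and the trade-off when a task can be redirected only to some of the servers.

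\appendix
\section{Proof of Lemma~\ref{lem:h}}\label{app:h}
Scaling $\Gamma$ does not change the statement, so assume that $\Gamma-I$ is positive semidefinite. Let $v_1,\dots,v_N$ be the columns of $(\Gamma-I)^{1/2}$, and let $Z$ be uniform on the list of $4N$ vectors $\pm e_n,\pm v_n$. Then $\E ZZ^{\mathsf T}=\Gamma/(2N)$. Write $|y|_*=\norm y_1/2$, and let $\Sigma=\{x\ge0:W(x)=1\}$, with barycenter $x_0$.

\paragraph{Step 1: a discrete eigenproblem.}
Let $\mathcal C$ be the set of convex functions on $\Sigma$ that vanish at $x_0$ and are $1$-Lipschitz for $|\cdot|_*$. This set is convex and compact in the uniform norm. Extend $\varphi\in\mathcal C$ homogeneously to $\R_+^N$, which preserves convexity. Extend it further to the half-space $\{W>0\}$ by
\[
\tilde\varphi(y)=\min\{\varphi(z)+|y-z|_*:\ z\ge0,\ W(z)=W(y)\}.
\]
The function $\tilde\varphi$ is convex and homogeneous, agrees with $\varphi$ on the orthant, and is $1$-Lipschitz on each level set of $W$.

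For small $s>0$ and $x\in\Sigma$, put $T_s\varphi(x)=\E\tilde\varphi(x+sZ)$. Then $T_s\varphi$ is convex and $1$-Lipschitz. Also, $T_s$ is nonexpansive in the uniform norm, because $\E W(x+sZ)=1$. By Schauder's theorem, the map $\varphi\mapsto T_s\varphi-T_s\varphi(x_0)$ has a fixed point $h_s\in\mathcal C$. By homogeneity, there is a number $c_s$ such that for all $x\in\R_+^N\setminus\{0\}$,
\begin{equation}\label{eq:eig}
\mathcal A_s\tilde h_s(x):=2s^{-2}\big(\E\tilde h_s(x+sW(x)Z)-h_s(x)\big)=c_sW(x).
\end{equation}
If $\Gamma$ is permutation invariant, then so is the law of $Z$, and we find $h_s$ among the symmetric members of $\mathcal C$.

\paragraph{Step 2: the limit.}
Along a sequence $s\to0$, $h_s$ converges locally uniformly on $\R_+^N$ to the homogeneous extension $h$ of a member of $\mathcal C$. Let $\chi$ be smooth with compact support in the open orthant, and put $M=I+sZ\one^{\mathsf T}$. For small $s$, a linear change of variables in \eqref{eq:eig} gives $c_s\int W\chi=\int h_s\,\mathcal A_s^*\chi$, where
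\[
\mathcal A_s^*\chi(y)=2s^{-2}\big(\E[\chi(M^{-1}y)/\det M]-\chi(y)\big).
\]
The expression in parentheses is smooth in $(s,y)$, even in $s$, and zero at $s=0$. Hence $\mathcal A_s^*\chi$ converges uniformly, with supports in a fixed compact set. Testing against smooth functions identifies the limit as the adjoint of $W^2\LL/(2N)$ applied to $\chi$. Thus $c_s$ converges along the sequence, and $\LL h=\kappa_0\zeta/W$ in the sense of distributions for some constant $\kappa_0$.

Since $\LL(W\log W)=\zeta/W$, the function $h-\kappa_0W\log W$ is $\LL$-harmonic. It is therefore smooth in the open orthant, by Weyl's lemma. Convexity and $\LL h=\kappa_0\zeta/W$ give $\kappa_0\ge0$ and $\norm{D^2h}\le C/W$. Consequently, $\nabla h$ extends continuously to $\R_+^N\setminus\{0\}$. It is bounded because it is constant along rays. The Lipschitz property gives $\osc\nabla h\le1$, so $h\in\Psi$.

The second derivatives of $h-\kappa_0W\log W$ are $\LL$-harmonic and $O(1/W)$. The interior gradient estimate for harmonic functions~\cite[Theorem 2.10]{GT}, applied after a linear change of variables on a ball of radius $c\min_nx_n$ around $x$, gives the bound on $D^3h$. This proves (c). If $h$ is symmetric, convexity gives $(\partial_mh-\partial_nh)(x)\,(x_m-x_n)\ge0$, and $\partial_mh(x)=\partial_nh(x)$ when $x_m=x_n$. This proves (d).

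\paragraph{Step 3: the boundary condition.}
Let $x\in\Sigma$ with $x_n=0$, and put $u(\tau)=\tilde h_s(x+\tau e_n)$. By convexity, each pair of opposite values of $Z$ contributes a nonnegative second difference to \eqref{eq:eig}. Second differences of a convex function also increase with the step. Hence
\[
u(\tau+s)+u(\tau-s)-2u(\tau)\le Cs^2\qquad(0\le\tau\le1).
\]
Summing twice gives, for positive integers $j\le1/s$,
\begin{equation}\label{eq:sum}
u(js)-u(0)\le j\big(u(0)-u(-s)\big)+Cj^2s^2 .
\end{equation}

Let $y=x-se_n$, let $z$ attain the minimum defining $\tilde h_s(y)$, and put $d=|y-z|_*$. Since $z_n-y_n\ge s$, we have $d\ge s$. Define $p=(s/d)(y-z)_+$ coordinatewise. Then $0\le p\le x$, $W(p)=s$ and $|z-(x-p)|_*=d-s$. The Lipschitz property gives
\[
h_s(x-p)\le h_s(z)+d-s=u(-s)-s .
\]
By convexity,
\[
j\big(h_s(x)-h_s(x-p)\big)\le h_s(x+jp)-h_s(x)\le\max_mh_s(x+jse_m)-h_s(x).
\]
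Inserting these two bounds in \eqref{eq:sum} yields
\[
h_s(x+jse_n)\le\max_mh_s(x+jse_m)-js+Cj^2s^2 .
\]
Let $s\to0$ with $js\to\eta\in(0,1)$. Then subtract $h(x)$, divide by $\eta$ and let $\eta\to0$. We obtain $\partial_nh(x)\le\max_m\partial_mh(x)-1$. Since $\osc\nabla h\le1$, this proves (b).

\paragraph{Step 4: $\kappa_0=\kappa$.}
Since $h\in\Psi$, we have $\kappa_0\le\kappa$. Suppose that the inequality is strict. Multiplying a suitable member of $\Psi$ by a number slightly below one gives $\psi\in\Psi$ with $\osc\nabla\psi<1$ and $\LL\psi>\LL h$ in the open orthant. After adding a multiple of $W$ to $\psi$, we may assume that $\psi\le h$ on the orthant, with equality at some $x\in\Sigma$.

If $x$ is in the open orthant, then $\LL(\psi-h)(x)\le0$, a contradiction. Otherwise $x_n=0$ for some $n$. Let $m$ maximize $\partial_mh(x)$. By (b), $x_m>0$, so the direction $e_n-e_m$ is feasible at $x$. The derivative of $\psi-h$ in this direction is $\partial_n\psi-\partial_m\psi+1>0$, again a contradiction. Thus $\kappa_0=\kappa$, which proves (a).\qed

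\section{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}
For a function $f$ of one variable and $y=x_n/W$, direct differentiation gives
\begin{equation}\label{eq:an}
W\LL\big(Wf(x_n/W)\big)=a_n(y)f''(y),\qquad a_n(y)=(e_n-y\one)^{\mathsf T}\Gamma(e_n-y\one).
\end{equation}
The minimum of $a_n$ over $\R$ is $\beta_n^2$, which is positive because $\Gamma$ is positive definite and $N\ge2$.

(i) Put $\beta=\sum_n\beta_n$. Define $f_n$ by $f_n(0)=f_n'(0)=0$ and $f_n''(y)=(\beta\beta_n-\beta^2y/2)_+/\beta_n^2$. Then $0\le f_n'\le1$ on $[0,\infty)$. For $\psi=W\sum_nf_n(x_n/W)$ we have $\partial_m\psi-\partial_n\psi=f_m'(x_m/W)-f_n'(x_n/W)$, so $\psi\in\Psi$. By \eqref{eq:an},
\[
W\LL\psi\ge\sum_n\Big(\beta\beta_n-\frac{\beta^2x_n}{2W}\Big)=\frac{\beta^2}2 .
\]

(ii) Write $h=Wf(x_1/W)$, so that $\partial_1h-\partial_2h=f'$. Lemma~\ref{lem:h} gives $a_1f''=\kappa\zeta$, $f'(0)=-1$ and $f'(1)=1$. Substituting $\tau=y/(1-y)$,
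\[
\frac2{\kappa\zeta}=\int_0^1\frac{dy}{a_1(y)}=\int_0^\infty\frac{d\tau}{\Gamma_{11}-2\Gamma_{12}\tau+\Gamma_{22}\tau^2}=\frac{\arccos(-\Gamma_{12}/\sqrt{\Gamma_{11}\Gamma_{22}})}{\sqrt{\det\Gamma}} .
\]

(iii) Let $\Gamma=\operatorname{diag}(\sigma_n^2)$ and $u_n=h-W\partial_nh$. Euler's relation $h=\sum_mx_m\partial_mh$ gives $u_n=\sum_mx_m(\partial_mh-\partial_nh)$. Hence $u_n\le\sum_{m\ne n}x_m$ and $\sum_nx_nu_n=0$. Also $\partial_nu_n=-W\partial_n^2h$, so
\begin{equation}\label{eq:div}
\kappa\zeta=-\sum_n\sigma_n^2\,\partial_nu_n .
\end{equation}
Let the $x_n$ be independent, with $x_n$ the absolute value of a centered Gaussian of variance $\sigma_n^2$. Taking expectations in \eqref{eq:div} and integrating by parts,
\[
\kappa\zeta=\sum_n\sqrt{2/\pi}\,\sigma_n\,\E[u_n\mid x_n=0]-\E\sum_nx_nu_n\le\frac2\pi\sum_{m\ne n}\sigma_m\sigma_n .
\]

(iv) Take $\Gamma=I$. The two bounds follow from (i) and (iii). For the limit, let the $x_n$ be i.i.d.\ with a smooth unimodal density $p$, compactly supported in $(0,1)$, with mean $\bar x$. Choose $p$ so that its score $\xi=p'/p$ has finite second moment $\mathcal I$. Then $\E\xi=0$ and $\E\xi_+=\max p$.

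Put $M=\max_m\partial_mh$ and $K=WM-h$. Then $u_n=W(M-\partial_nh)-K$, with $0\le M-\partial_nh\le1$ and $0\le K\le W\le N$. Integrating \eqref{eq:div} by parts,
\begin{align*}
\kappa N=\sum_n\E[u_n\xi(x_n)]&\le\sum_n\E[W\xi_+(x_n)]+N\,\E\Big|\sum_n\xi(x_n)\Big|\\
&\le N(N\bar x+1)\max p+N\sqrt{N\mathcal I}.
\end{align*}
Thus $\limsup_N\kappa/N\le\bar x\max p$. Taking $p$ close to the uniform density makes the right side arbitrarily close to $1/2$.\qed

\section{Proof of Proposition~\ref{prop:collapse}}\label{app:collapse}
(i) Let $y(q)=\langle v,q\rangle-y_0$ be the signed distance to $\mathcal H$, where $\norm v=1$. Put $d=2\E|y(\Q)|+\sqrt NB$ and $f(y)=\sqrt{d^2+y^2}$. The function $f$ is convex and $1$-Lipschitz, and $f''\ge c/d$ on $[-2d,2d]$. We have $|\langle v,\X\rangle|\le d$ and $\E\langle v,\X\rangle^2\ge c$. By Markov's inequality, $|y(\Q)|\le d$ with probability at least $1/2$. Hence
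\[
\E[f(y(\Q+\X))-f(y(\Q))]\ge c/d-C\epsilon .
\]
Redirections and unused service change $f$ by at most $C(R+U)$. The zero drift of $f$ gives $c/d\le C(r+\epsilon)$.

(ii) For $m\ne n$, the function $\partial_mh-\partial_nh$ is $\LL$-harmonic in the open orthant, because $h-\kappa W\log W$ is. It is at most $1$, and by Lemma~\ref{lem:h}(b) it is at most $0$ on the face $x_m=0$. By the strong maximum principle, it is strictly below $1$ in the open orthant. It is constant along rays, and $\mathcal K_\alpha\cap\Sigma$ is a compact subset of the open orthant. So, for all $m\ne n$, it is at most $1-c_\alpha$ on a conic neighborhood of $\mathcal K_\alpha\setminus\{0\}$.

Take $b=0$ and $\ell=\ell_0$. The points $z_\tau$ of \eqref{eq:J} are within distance $C\sqrt{W+1}$ of $\Q$. They therefore lie in this neighborhood when $\Q\in\mathcal K_\alpha$ and $W\ge w_\alpha$, for a constant $w_\alpha$. In that case $J\le(1-c_\alpha)R$, and in every case $J\le R\le NB$. By \eqref{eq:small}, $\mathbb P(W<w_\alpha)\le C_\alpha\epsilon$. Thus $\E J\le r-c_\alpha r_\alpha+C_\alpha\epsilon$, and the lower bound on $\E J$ from the proof of Theorem~\ref{thm:lower} gives the claim.\qed

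\end{document}
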